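# On Certifying Retrieval Precision from Samples of Large Collections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study retrieval systems that rank documents by score and are tested on a sample of $n$ documents, although they will be used on a collection of $N$. The target is P@K, the expected proportion of relevant documents among the top $K$ of the full collection, averaged over $Q$ queries.

Madigan, Vardi and Weissman (2003) showed that P@K depends on the far tails of the score distributions, and suggested that a model which fits the observed scores may misrepresent those tails. We determine how much a score model can contribute when it is not trusted. Put $t=N/(Kn)$. We assume i.i.d. documents, independent samples for different queries, $n\ge\log Q$ and $t\ge\log^2Q$. We construct a confidence interval for P@K that is valid for all continuous score distributions.

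Suppose that, for every query, the model's tail probabilities are within an unknown factor $1+\gamma$ of the truth. As $Q\to\infty$, the worst-case expected length of our interval tends to zero if $t=o(\sqrt Q)$ and $\gamma\log t=o(\log Q)$. Otherwise no valid interval has this property. We find the optimal length up to constant factors when $K$ exceeds a constant times the inverse square of that length. We also give a necessary and sufficient condition for certification at any given, exactly modelled score distributions.

## 1 Introduction

Precision measured on a sample of a collection can differ greatly from precision on the whole (Hawking *et al.*, 1999). Madigan, Vardi and Weissman (2003, 2006) traced the difference to the upper tails of the score distributions. They also found that the Gaussian/exponential model of Manmatha *et al.* (2001), which fits observed scores reasonably well, predicts an eventual collapse of P@K that TREC had not seen. Predictions from a score model thus rest on the part of it that is hardest to check. This paper asks when the sample itself can guarantee such a prediction.

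On average, a fraction $n/N$ of the top $K$ documents lies in the sample. If this leaves many documents, one can rescale the cutoff (Cormack *et al.*, 1999; Hawking and Robertson, 2003). We treat the opposite case, in which $t=N/(Kn)$ is large and a typical query's sample contains none of them. We will:

- Construct an interval for P@K that is valid whatever the quality of the model, and whose length adapts to that quality.
- Prove that, in the range $n\ge\log Q$, $t\ge\log^2Q$, its length has the best possible order for large $K$, and its range of consistency is the best possible for every $K$.
- Characterize the individual score distributions at which P@K can be certified.

In related problems without a model, replication extends the range of extrapolation only logarithmically (Orlitsky *et al.*, 2016; see also Lin *et al.*, 2026). A crude model changes this. If its tail probabilities are right to within a fixed factor $1+\gamma$, any fixed accuracy $\varepsilon\le\gamma$ can be guaranteed up to $t=Q^{c\varepsilon/\gamma}$ for large $Q$. If $\gamma\to0$, the range becomes $t=o(\sqrt Q)$.

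The closest applied work is that of Meivar and Avidan (2026). They fit a tail for each query on a 5% sample of distractors and recover mean average precision on 100 million images. They describe their estimator as a heuristic without a consistency guarantee, and their interval as uncalibrated. Their metric and sampling design differ from ours.

The closest theoretical work concerns other problems. Eden *et al.* (2021) showed that a trusted predictor, correct within a constant factor, gives polynomial savings in estimating support size. Lee and Barber (2021) used repeated observations to check an untrusted regression function, and found a fourth-root rate like the one in Section 2.2. That check descends from collision tests (Paninski, 2008). Polynomial approximation and moment matching come from Lepski *et al.* (1999), Cai and Low (2011) and Wu and Yang (2016). Lin *et al.* (2026), among others, use polynomial brackets for confidence intervals. We know of no earlier result giving the optimal length for P@K as a function of the error of an untrusted model.

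Section 2 states and proves the main theorem. Section 3 treats fitted models and a sample shared by all queries. Section 4 gives the two asymptotic characterizations, and Section 5 discusses limitations.

## 2 Mathematical Framework and Key Results

For query $q=1,\dots,Q$, documents are independent draws of a score $Z$ and a relevance label $\delta\in\{0,1\}$ from a law $P_q$. The score has a continuous distribution function $H_q$. This is the mixture model of Madigan *et al.* (2003), with the mixing proportion and both components depending arbitrarily on the query.

We observe $n$ labelled draws for each query, independently across queries. Let $\theta_q$ be the expected proportion of relevant documents among the top $K$ of $N$ draws. The target is $\theta=Q^{-1}\sum_q\theta_q$.

Fix $0<\alpha\le1/4$. An interval is *valid* if it contains $\theta$ with probability at least $1-\alpha$ for every $P=(P_1,\dots,P_Q)$. Constants $c,C,Q_0$ depend only on $\alpha$ unless indicated. Put
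$$\eta=K/N,\qquad t=\frac1{n\eta},\qquad L=\log Q,\qquad \gamma_0=(t^2/Q)^{1/4}.$$
Throughout we assume
$$Q\ge Q_0,\qquad n\ge L,\qquad t\ge L^2.\tag{1}$$

A *model* is a list of continuous distribution functions $\hat H_1,\dots,\hat H_Q$, fixed in advance or fitted to independent data. It need not describe relevance. Define a document's *predicted depth*, and the true mass above depth $v$, by
$$W=\frac{1-\hat H_q(Z)}{\eta},\qquad A_q(v)=\frac{P_q(W\le v)}{\eta}.$$
The model places the cutoff of the full collection near depth 1. If the model is correct, $A_q(v)=v$. Let $\mathcal P(\gamma)$ be the set of $P$ for which
$$\frac v{1+\gamma}\le A_q(v)\le(1+\gamma)v\qquad\text{for all }q\text{ and }1/Q\le v\le L^2 .$$
Finally, put
$$\tau(g)=t+\frac t{g^2},\qquad \rho(g)=\frac{g\log\tau(g)}{\log Q},\qquad r(\gamma)=\min\{1,\ \rho(\max(\gamma,\gamma_0))\}.$$

**THEOREM 2.1.** *Assume (1), and fix any model.*

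*(a) There is a valid interval $I$, not depending on $\gamma$, such that $E_P|I|\le Cr(\gamma)$ for every $\gamma\ge0$ and every $P\in\mathcal P(\gamma)$.*

*(b) If $K\ge C/r(\gamma)^2$, every valid interval satisfies $\sup_{P\in\mathcal P(\gamma)}E_P|I|\ge c\,r(\gamma)$.*

Since $\log t\ge2$, the function $\rho$ is increasing. Since $\tau(\gamma_0)=t+\sqrt Q$, we also have
$$\rho(g)\ge\gamma_0/2\ge Q^{-1/4}\quad(g\ge\gamma_0),\qquad \log\tau(g)\le L\quad(g\ge\gamma_0,\ \gamma_0\le1).\tag{2}$$
Sections 2.1–2.3 prove (a), and Section 2.4 proves (b).

### 2.1 An Expression for P@K

The true tail probability $U=1-H_q(Z)$ is uniform. Define
$$\Psi_q(x)=\eta^{-1}P_q(U\le\eta x,\ \delta=1),\qquad x\ge0 .$$
This function is nondecreasing and 1-Lipschitz.

**PROPOSITION 2.2.** *Let $\eta V\sim\mathrm{Beta}(K,N-K)$. Then $\theta_q=E\Psi_q(V)$. Moreover $EV=1$, $\operatorname{Var}V\le1/K$ and $Ee^{V/2}\le2$.*

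PROOF. A document is in the top $K$ when its $U$ is below the $K$th smallest of the other $N-1$ values. That order statistic has the law of $\eta V$. Summing over documents gives the formula. The Beta moments give the mean, the variance, and $EV^k\le\prod_{i<k}(1+i/K)\le k!$. ∎

Let $S$ be the point of $[Q^{-1/2},L]$ nearest to $V$. Then
$$|\theta_q-E\Psi_q(S)|\le E|V-S|\le5Q^{-1/2}.\tag{3}$$
We write $E_S$ for integration over this known law.

The event $\{W\le v\}$ is an upper set of scores, so it equals $\{U\le\eta A_q(v)\}$ almost surely. For $k$ independent documents it follows that
$$\begin{aligned}A_q(v)^k&=\eta^{-k}\Pr(W_1,\dots,W_k\le v),\\ \int_0^{A_q(v)}x^{k-1}\,d\Psi_q(x)&=\eta^{-k}\Pr(\delta_1=1,\ W_1\le v,\ Z_2,\dots,Z_k>Z_1).\end{aligned}\tag{4}$$
For $k\le n$, averaging over ordered $k$-tuples of distinct sample documents estimates these quantities without bias. This holds whether or not the model is correct.

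We use the following standard facts (see DeVore and Lorentz, 1993). Here $T_d$ is the Chebyshev polynomial and $p$ has degree at most $d$.

1. If $|p|\le1$ on $[-1,1]$, then $|p(x)|\le T_d(|x|)$ for real $|x|\ge1$. Also $T_d(1+y)\ge1+d^2y$ for $y\ge0$.
2. If $|p|\le1$ on $[a,b]$, then $|p(z)|\le(\sqrt\zeta+\sqrt{1+\zeta})^{2d}$ for complex $z$, where $\zeta=|z-a|/(b-a)$ (Bernstein–Walsh).
3. There is an even trigonometric polynomial $\kappa$ of degree at most $d$ that is a probability density on $[-\pi,\pi]$ and has $\int y^2\kappa(y)\,dy\le C/d^2$ (Jackson).
4. A trigonometric polynomial $R$ of degree at most $d$ satisfies $\|R''\|_\infty\le d^2\|R\|_\infty$ (Bernstein).
5. Let $e_d(f;J)$ be the error of best uniform approximation of a continuous $f$ on a compact interval $J$ by polynomials of degree at most $d$. There are two probability laws on $J$ with the same first $d$ moments under which the means of $f$ differ by $2e_d(f;J)$ (duality; see Wu and Yang, 2016).

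### 2.2 An Interval Based on Pairs

Define
$$B=\frac1Q\sum_qE_S\Psi_q(A_q(S)),\qquad D_q=E_S(A_q(S)-S)^2,\qquad D=\frac1Q\sum_qD_q .$$
Let $\hat B,\hat D_q,\hat D$ be the unbiased estimates supplied by (4).

**PROPOSITION 2.3.** *Suppose $\gamma_0\le1$. For a suitable $C$, the interval*
$$I_0=\hat B\pm\left(3\sqrt{\hat D_+}+C\gamma_0\right)$$
*covers $\theta$ with probability at least $1-\alpha/2$ for every $P$. On $\mathcal P(\gamma)$ its expected length is $O(\gamma+\gamma_0)$.*

PROOF. Fix $q$ and $S=s$, and write $A=A_q(s)$ and $\mu=A-s$. The variables $Y_i=\eta^{-1}1\{W_i\le s\}-s$ have mean $\mu$ and variance $\sigma^2\le ntA$. The estimate of $\mu^2$ is the average of $Y_iY_j$ over $i\ne j$. Its variance is
$$\frac{4\mu^2\sigma^2}n+\frac{2\sigma^4}{n(n-1)}\le4t\mu^2A+4t^2A^2 .$$
As $A\le s+|\mu|$ and $s\le t$, its standard deviation is at most $C(ts+t|\mu|+\sqrt t\,|\mu|^{3/2})$. The inequalities of Minkowski and Jensen give
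$$\operatorname{sd}(\hat D_q)\le C\left(t+tD_q^{1/2}+\sqrt t\,D_q^{3/4}\right).$$

Fix $\varepsilon>0$. If $D_q$ exceeds a large enough multiple of $t^2$, this bound is at most $\varepsilon D_q$. Otherwise it is at most $C_\varepsilon t\sqrt{1+D_q}$. Add standard deviations over queries of the first kind, and variances over those of the second. This gives $\operatorname{sd}(\hat D)\le\varepsilon D+C_\varepsilon\gamma_0^2\sqrt{1+D}$. After renaming $\varepsilon$,
$$\operatorname{sd}(\hat D)\le\varepsilon D+C_\varepsilon\gamma_0^2 .\tag{5}$$
The binomial variance gives $\operatorname{Var}\hat B\le Ct(1+\sqrt D)/Q\le C\gamma_0^4(1+\sqrt D)$.

Take $\varepsilon$ small. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$D\le2\hat D_++C\gamma_0^2,\qquad|\hat B-B|\le\sqrt D+C\gamma_0 .$$
The Lipschitz property and (3) give $|\theta-B|\le\sqrt D+5Q^{-1/2}$, and coverage follows.

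By (5), $E\hat D_+\le C(D+\gamma_0^2)$. On $\mathcal P(\gamma)$ we have $D\le\gamma^2ES^2\le C\gamma^2$, which bounds the length. ∎

### 2.3 Intervals Based on Larger Groups

Groups of up to $2d$ documents reduce the effect of the model's error by a further factor $d$. The construction rests on a deterministic bracket.

Fix $s>0$, $g>0$ and an integer $d\ge\max(1,g)$. Put
$$\Lambda=1+g,\qquad a=s-(1+s)(1-\Lambda^{-2}),\qquad b=s+(1+s)(\Lambda^2-1),\qquad h=(1+s)g/d .$$
Let $\ell_1$ and $\ell_2$ map $[a,s]$ and $[s,b]$ affinely onto $[-1,1]$.

**PROPOSITION 2.4.** *There is a polynomial $p$ of degree at most $d$, with $0\le p\le1$ on $[a,b]$, having the following property. For every nondecreasing 1-Lipschitz $\Psi$ and all $0\le x_1\le x_2$, we have $|\Psi(s)-\Phi|\le\Gamma$, where*
$$\Phi=\Psi(x_1)+\int_{x_1}^{x_2}p\,d\Psi,\qquad \Gamma=C_0h\left\{1+T_d(\ell_1(x_1))^2+T_d(\ell_2(x_2))^2\right\}$$
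*and $C_0$ is absolute.*

PROOF. Write $x(\vartheta)=a+(b-a)\sin^2(\vartheta/2)$, and choose $\vartheta_0\in[0,\pi]$ with $x(\vartheta_0)=s$. Then
$$x'(\vartheta_0)=\sqrt{(s-a)(b-s)}\le2hd,\qquad 2|x''|\le b-a\le6hd^2 .$$
Let $\chi(x)=1\{x\le s\}$, and define
$$p(x(\vartheta))=\int\chi(x(\vartheta-y))\,\kappa(y)\,dy .$$
The right side is an even trigonometric polynomial, so this defines a polynomial $p$ with the stated degree and bounds.

For $\vartheta\in[0,\pi]$, the values $\chi(x(\vartheta-y))$ and $\chi(x(\vartheta))$ can differ only if $|\vartheta-\vartheta_0|\le|y|$. Therefore
$$\int_a^b|p-\chi|\,dx\le\int\{2x'(\vartheta_0)|y|+(b-a)y^2\}\,\kappa(y)\,dy\le Ch .$$

Let $e$ be the larger of the distances from $x_1$ to $[a,s]$ and from $x_2$ to $[s,b]$. Put $T=T_d(1+2e/(b-a))\ge1$.

If $p$ is replaced by $\chi$, then $\Phi$ becomes the value of $\Psi$ at the point of $[x_1,x_2]$ nearest to $s$. That value is within $e$ of $\Psi(s)$. Also $[x_1,x_2]\subset[a-e,b+e]$, where $|p|\le T$ by Fact 1. Hence
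$$|\Psi(s)-\Phi|\le e+Ch+2e(1+T)\le Ch+5eT .$$
Fact 1 also gives $e\le(b-a)T/(2d^2)\le3hT$. The error is thus at most $C_0hT^2$.

If $e=0$, then $T=1$. Otherwise, for the index $i$ attaining $e$, we have $|\ell_i(x_i)|\ge1+2e/(b-a)$, so $T^2\le T_d(\ell_i(x_i))^2$. ∎

PROOF OF THEOREM 2.1(a). If $\gamma_0>1$, then $[0,1]$ suffices by (2). Assume $\gamma_0\le1$.

*The estimates.* Let $g\ge\gamma_0$ and $\max(1,g)\le d\le L/2$. Apply Proposition 2.4 with
$$\Psi=\Psi_q,\qquad s=S,\qquad x_1=A_q(S/\Lambda),\qquad x_2=A_q(S\Lambda).$$
Both depths lie in $[1/Q,L^2]$. The quantities $\Phi$ and $\Gamma$ are linear combinations of a constant and the terms (4), with $k\le2d\le n$. Let $X_q^\pm$ be the resulting unbiased estimates of $E_S(\Phi\pm\Gamma)$. For every $P$,
$$EX_q^-\le E\Psi_q(S)\le EX_q^+ .\tag{6}$$
If $P\in\mathcal P(g)$, then $x_1\in[a,s]$ and $x_2\in[s,b]$. In that case $\Gamma\le3C_0h$, and
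$$EX_q^+-EX_q^-\le Cg/d .\tag{7}$$

*Their second moments.* Write $\tau=\tau(g)$. The intervals $[a,s]$ and $[s,b]$ lie in $[-1,2L^3]$ and have length at least $\frac34\min(g,1)\ge\frac34\tau^{-1/2}$. Apply Fact 2 on the unit circle, followed by Cauchy's estimate. Since $L^2\le\tau$, the absolute coefficients of the linear combinations above sum to at most $\tau^{Cd}$.

Let $M_q$ count the sample documents with $W\le L^2$. Each event in (4) requires all $k$ documents to be among these. Its estimate is therefore at most
$$\eta^{-k}\binom{M_q}k\Big/\binom nk\le(tM_q)^k .$$
A binomial variable satisfies $EM^k\le(EM+k)^k$. So there is an absolute $C_1\ge1$ such that
$$E(X_q^\pm)^2\le\tau^{C_1d}\qquad\text{whenever }EM_q\le2t.\tag{8}$$

*The interval.* Put $d(g)=\lfloor L/(4C_1\log\tau(g))\rfloor$. With this degree, the bound in (8) is at most $Q^{1/4}$. Call $g=2^i\gamma_0$, $i\ge0$, *admissible* if $d(g)\ge\max(1,g)$. There are $O(L)$ admissible values. For each, put
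$$I_g=\Big[\frac1Q\sum_qX_q^--2Q^{-1/4},\ \ \frac1Q\sum_qX_q^++2Q^{-1/4}\Big].$$
If some $M_q$ exceeds $t$, replace every $I_g$ by $[0,1]$. Let $I$ be the intersection of $[0,1]$, $I_0$ and all the $I_g$.

*Validity.* Suppose $EM_q>2t$ for some $q$. By Chebyshev's inequality, the replacement occurs with probability at least $1-2/t\ge1-\alpha/2$.

Otherwise (8) applies to every query, and each average has variance at most $Q^{-3/4}$. By (3) and (6), all the $I_g$ cover $\theta$ except with probability $O(LQ^{-1/4})\le\alpha/2$. In both cases Proposition 2.3 shows that $I$ is valid.

*Length.* Let $P\in\mathcal P(\gamma)$ and $r=r(\gamma)$. We may assume $r<1/(16C_1)$. Choose the least $g=2^i\gamma_0\ge\max(\gamma,\gamma_0)$. Then $\rho(g)\le2r$.

If $d(g)=0$, then $g\le8C_1r$, and $I_0$ has the required length.

If $d(g)\ge1$, then $g/d(g)\le16C_1r<1$, so $g$ is admissible. We have $EM_q\le(1+g)L^2/t\le\sqrt t$. By Chernoff's bound, the replacement has probability at most $Qe^{-t}\le1/Q$. Now (7), (8) and (2) give
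$$E|I|\le Cg/d(g)+CQ^{-1/4}\le Cr .\qquad∎$$

### 2.4 Lower Bounds

We begin with a form of Le Cam's argument.

**PROPOSITION 2.5.** *Take two priors on $P$, each with independent coordinates, whose means of $\theta$ differ by $\beta\ge9/\sqrt Q$. Suppose both marginal laws of the data are within total variation $1/20$ of a law $P^*$. Then every valid interval has expected length at least $\beta/8$ under $P^*$.*

PROOF. Under either prior, $\operatorname{Var}\theta\le1/(4Q)$. Thus $\theta$ is within $\beta/4$ of its mean except with probability $1/20$. Under $P^*$, the interval meets both neighbourhoods with probability at least $1-2\alpha-4/20\ge0.3$. The neighbourhoods are $\beta/2$ apart. ∎

The next estimate is of a classical kind (compare Jiao *et al.*, 2018). We include a proof.

**PROPOSITION 2.6.** *Let $J=[a,b]$ contain 1 in its interior, and put $\omega=\sqrt{(1-a)(b-1)}$. If $d\ge1$ and $b-a\le2\omega d$, then $e_d(|x-1|;J)\ge c\,\omega/d$.*

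PROOF. Put $h=\omega/d$. Suppose $p$ has degree at most $d$ and uniform error $e\le h$. Use $x(\vartheta)$ as in Proposition 2.4, with $x(\vartheta_0)=1$. Then
$$|x(\vartheta_0+y)-1|\le h(d|y|+d^2y^2).$$
The function $\varphi(y)=\{\sin(dy/2)/(d\sin(y/2))\}^2$ is at most $\min\{1,\pi^2/(dy)^2\}$ on $[-\pi,\pi]$. Hence $R(y)=p(x(\vartheta_0+y))\varphi(y)$ is a trigonometric polynomial of degree less than $2d$, bounded by $Ch$.

Take $y=\varepsilon/d$ with $0<\varepsilon\le1$. Then $\varphi(y)\ge1/2$ and $x(\vartheta_0+y)-x(\vartheta_0-y)=2\omega\sin y$. With Fact 4, this gives
$$\varepsilon h/2-4e\le R(y)+R(-y)-2R(0)\le C\varepsilon^2h .$$
A small fixed $\varepsilon$ yields $e\ge ch$. ∎

PROOF OF THEOREM 2.1(b). Fix a depth $v_0$, and define a law $P^x$ for one query as follows. With probability $\eta x$, the document is relevant and $W$ is uniform on $[0,v_0]$. Otherwise it is irrelevant and $W$ is uniform on $[v_0,1/\eta]$. Its score is $\hat H_q^{-1}(1-\eta W)$, which has a continuous distribution.

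Under $P^x$, the ratio $A_q(v)/v$ lies between $x/v_0$ and 1. The precision is
$$f(x)=E\min(V,x),\qquad\text{with}\quad|f(x)-\min(1,x)|\le K^{-1/2}.\tag{9}$$
Write $r=r(\gamma)$.

*Case A: $\gamma\le\gamma_0$ or $\gamma_0\ge1$.* Take $v_0=1$ and $h=\min(1,\gamma_0)/10$. By (2), $h\ge r/10$.

The first prior gives every query $x=1$. This is a member of $\mathcal P(0)$, and we take its data law as $P^*$. The second prior gives each query $x=1\pm h$, with independent fair signs. Since
$$\int\frac{dP^x\,dP^{x'}}{dP^1}=1+\frac{\eta(x-1)(x'-1)}{1-\eta},$$
the chi-squared divergence of the second data law from the first satisfies
$$1+\chi^2\le\cosh(2h^2/t)^Q\le\exp(2Qh^4/t^2)\le\exp(2\cdot10^{-4}).$$
The prior means of $\theta$ differ by
$$f(1)-\tfrac12\{f(1-h)+f(1+h)\}\ge h/2-2K^{-1/2}.\tag{10}$$
For $K\ge C/r^2$ this is at least $h/4$. Proposition 2.5 applies because $r\ge Q^{-1/4}$.

*Case B: $\gamma_0<\min(1,\gamma)$.* Now $t<\sqrt Q$. Put $g=\min(\gamma,L/\log t)$. Then $g>\gamma_0$ and $\rho(g)\ge r$. Write $\tau=\tau(g)$, $\Lambda=1+g$ and $d=\lceil9L/\log\tau\rceil$. By (2), $9\le d\le10L/\log\tau$. Choose
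$$\begin{aligned}v_0&=1,&J&=[1-g/2,\ 1+g/2]&&\text{if }g\le1,\\ v_0&=\Lambda/2,&J&=[1/2,\ \Lambda^2/2]&&\text{if }g>1.\end{aligned}$$
Every $x\in J$ is at most $t$, so $P^x$ is well defined. Any assignment of such values to the queries belongs to $\mathcal P(\gamma)$.

If $g>1$, then $\log\tau\le2\log t$, so $g\le d/4$ and $\Lambda\le d/2$. In both cases Proposition 2.6 applies with $\omega\ge g/3$. By (9),
$$e_d(f;J)\ge cg/d-K^{-1/2}\ge c'r$$
when $K\ge C/r^2$. Draw the values of $x$ independently across queries from one or the other law of Fact 5.

The law $P^x$ is affine in $x$, with derivative of total variation norm $2\eta$. Hence
$$(P^x)^{\otimes n}=\sum_j(x-1)^j\nu_j,\qquad\|\nu_j\|_1\le\binom nj(2\eta)^j\le\frac{(2/t)^j}{j!}.$$
Terms with $j\le d$ cancel between the two mixtures.

We also have $2e|J|/(td)\le\tau^{-1/2}$, where $e$ now denotes Euler's number. For $g\le1$, the left side is at most $g/t$, and $\tau\le t^2/g^2$. For $g>1$, it is at most $d/t\le10/(\sqrt t\log t)$, and $\tau\le2t$.

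The distance between the two mixtures for one query is therefore at most
$$\sum_{j>d}\tau^{-j/2}\le\tau^{-d/2}\le Q^{-4}.$$
For all queries together it is at most $Q^{-3}$. Apply Proposition 2.5 with either mixture as $P^*$. ∎

Every law used in this proof ranks all relevant documents above all irrelevant ones. The lower bound therefore holds even among perfect rankers. In Case B it also holds for intervals that trust the model, that is, intervals required to cover only on $\mathcal P(\gamma)$.

## 3 Specific Examples

Our first example fits the model from data, using the tail estimator of Weissman (1978). For each query take a second, independent sample of $n$ unlabelled scores. Let $z_q$ be its $(k+1)$st largest value, and let $\hat b_q$ be the mean excess of the top $k$ scores over $z_q$. Set
$$1-\hat H_q(z)=\min\{1,(k/n)e^{-(z-z_q)/\hat b_q}\}.$$

**PROPOSITION 3.1.** *With this model, $I$ is valid for all continuous score distributions. Suppose further that $1-H_q(z)=e^{-(z-a_q)/b_q}$ wherever the right side is at most $u_0\le1$, with $a_q$ and $b_q>0$ arbitrary. If $k\le u_0n/2$ and $\xi=\sqrt{L/k}\,\log(ktQ)\le1$, then $E|I|\le C(\xi+\gamma_0)$.*

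PROOF. Validity follows by conditioning on the second sample.

The variable $1-H_q(z_q)$ is a uniform order statistic. When it is at most $u_0$, the ratio $\hat b_q/b_q$ is conditionally a mean of $k$ standard exponentials. By Chernoff's bounds, both $n(1-H_q(z_q))/k$ and $\hat b_q/b_q$ are $1+O(\sqrt{L/k})$ for all $q$, except with probability $1/Q$.

At depths in $[1/Q,L^2]$ we have $0\le(z-z_q)/\hat b_q\le\log(ktQ)$. The true and fitted log tail probabilities therefore differ by $O(\xi)$, so $P\in\mathcal P(C\xi)$. Apply Theorem 2.1(a) and (2). ∎

Our second example is the TREC design, in which all queries are run on one sample. Let the documents be i.i.d. from an unknown law. Let each query's score and label be fixed functions of the document, with continuously distributed scores.

Some restriction is needed here, because identical queries would add no information. Suppose that no possible document has predicted depth at most $L^2$ for more than $\Delta\ge1$ queries. This condition concerns the scoring functions and the model, and does not involve the unknown law.

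**PROPOSITION 3.2.** *Assume (1), with $\Delta$ known and $Q/\Delta\ge Q_0$. Then Theorem 2.1(a) holds for the common sample, with $Q/\Delta$ replacing $Q$ in the definition of $r$.*

PROOF. Let $R_q$ be the set of documents with predicted depth at most $L^2$ for query $q$. Let $f_q$ be a centred function of one document that is constant off $R_q$.

If $\Pr(R_q)\le1/2$, write $f_q=h_q-Eh_q$, with $h_q$ vanishing off $R_q$. Then $Eh_q^2\le2Ef_q^2$. Summing over such queries gives
$$E\Big(\sum f_q\Big)^2\le E\Big(\sum h_q\Big)^2\le2\Delta\sum Ef_q^2 .$$
There are at most $2\Delta$ other queries, so Cauchy–Schwarz gives the same bound for them. The whole sum satisfies the bound with $4\Delta$.

Now let each $X_q$ depend only on the sample documents in $R_q$. Apply the preceding inequality to each nonconstant component of the Hoeffding decomposition, in one of its coordinates with the others fixed. By orthogonality,
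$$\operatorname{Var}\sum X_q\le4\Delta\sum\operatorname{Var}X_q .$$

Sections 2.2 and 2.3 used independence across queries only to add variances of such statistics. Repeat them with $Q/\Delta$ in all tuning parameters, still averaging over $Q$ queries. The bound $Qe^{-t}\le1/Q$ remains true by (1). ∎

## 4 Asymptotics

We now let $Q\to\infty$. All other parameters and the model may vary, subject to (1), and samples are again independent across queries. The next result needs no condition on $K$, so it covers P@1 and P@20.

**THEOREM 4.1.** *There are valid intervals with $\sup_{P\in\mathcal P(\gamma)}E_P|I|\to0$ if and only if*
$$\frac{N}{Kn\sqrt Q}\to0\qquad\text{and}\qquad\frac{\gamma\log t}{\log Q}\to0 .$$

PROOF. Since $g\log(1+g^{-2})\le1$, we have $r(\gamma)\to0$ exactly when $\max(\gamma,\gamma_0)\log t/L\to0$. This is equivalent to the two stated conditions. Sufficiency is then Theorem 2.1(a).

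For necessity, pass to a subsequence on which $r(\gamma)\ge\varepsilon>0$. If $K\to\infty$, apply Theorem 2.1(b). Otherwise we may take $K$ constant. The function $f$ in (9) then converges uniformly to $f_\infty$, where
$$f_\infty(0)=0,\qquad f_\infty'(x)=e^{-Kx}\sum_{j<K}\frac{(Kx)^j}{j!}.$$
We reuse the constructions of Section 2.4, whose total variation bounds did not depend on $K$. It remains to keep the difference of prior means away from zero. Constants below may depend on $\varepsilon$.

In Case A, $h$ is bounded away from zero and $f_\infty$ is strictly concave. So the left side of (10) is bounded away from zero.

In Case B, $g/d\ge c$. Hence $|J|\ge cd^2$, and $J$ contains a fixed neighbourhood of 1. Suppose $e_d(f;J)\to0$ along a subsequence. The best approximants are eventually bounded by 2 on $J$, so Fact 2 bounds them by $2\exp(C\sqrt{1+|z|})$ in the complex plane.

By Montel's theorem, a subsequence converges to an entire function with this growth bound. The limit agrees with $f_\infty$ near 1, and therefore everywhere. But $f_\infty$ grows exponentially on the negative axis, a contradiction. Proposition 2.5 completes the proof. ∎

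### 4.1 Given Score Distributions

Particular distributions can be easier than the worst case. Call a sequence of laws $P$ *certifiable* if some valid intervals, which may be tailored to $P$, satisfy $E_P|I|\to0$. Define the mass of the rarer label among the top fraction $u$ of scores by
$$m_q(u)=\min\{P_q(U\le u,\delta=0),\ P_q(U\le u,\delta=1)\}.$$

**THEOREM 4.2.** *Under (1), $P$ is certifiable if and only if $t/Q\to0$ and, for every fixed $\lambda>0$,*
$$\frac1Q\sum_q\min\left\{1,\ \frac NK\,m_q\!\left(\frac\lambda{n\sqrt Q}\right)\right\}\to0 .\tag{11}$$

PROOF. Put $u_*=1/(n\sqrt Q)$.

*Sufficiency.* Use the model $\hat H_q=H_q$. If $\gamma_0\to0$, Proposition 2.3 suffices. By passing to subsequences, we may therefore assume that $\gamma_0$ is bounded away from zero.

Choose $\lambda\to\infty$ so slowly that (11) still holds and $\lambda\le\sqrt Q$. Then $v=\lambda u_*/\eta=\lambda\gamma_0^2\to\infty$. There is a sequence $\varepsilon\to0$ such that all but $o(Q)$ queries have $m_q(\lambda u_*)\le\varepsilon\eta$. Call these queries good, and let $i_q$ be the commoner label on $\{W\le v\}$.

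Now let the data come from any law $P'$, with corresponding $\theta'_q$ and $A'_q$. Put $Y_q=\eta^{-1}P'_q(W\le v,\delta\ne i_q)$. Apply Proposition 2.2 to the label $1-i_q$ to obtain
$$|\theta'_q-i_q|\le Y_q+E(V-A'_q(v))_+\le Y_q+E(V-v/2)_++4\{A'_q(v)/v-1\}^2 .$$
Define
$$Y=\frac1Q\sum_{\rm good}Y_q,\qquad D'=\frac1Q\sum_q\{A'_q(v)/v-1\}^2 .$$
Then $\theta'$ lies within $Y+4D'+o(1)$ of the known number $Q^{-1}\sum_{\rm good}i_q$. The $o(1)$ term is known and does not depend on $P'$.

The count estimate $\hat Y$ has variance at most $tY/Q$. Inequality (5) applies to the pair estimate $\hat D'$ with $S\equiv1$, $\eta$ replaced by $\eta v$, and $\gamma_0^2$ replaced by $1/\lambda$. So, with probability at least $1-\alpha$,
$$Y\le2\hat Y+Ct/Q,\qquad D'\le2\hat D'_++C/\lambda .$$
These bounds define a valid interval. Under $P$ we have $E\hat Y\le\varepsilon$, $D'=0$ and $E\hat D'_+\le C/\lambda$, so its expected length tends to zero.

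*Necessity of $t/Q\to0$.* Suppose $Q/t$ is bounded along a subsequence. For a small fixed $\varepsilon\le1/4$, form the laws
$$(1-\varepsilon\eta)P_q+\varepsilon\eta\,\mu_q^i,\qquad i=0,1,$$
where $\mu_q^i$ has label $i$ and the score law of $P_q$ given $U\le\varepsilon\eta$. Both data laws are within total variation $\varepsilon Q/t\le1/20$ of that of $P$.

The two alternatives have the same score distribution, and the added mass lies in its top fraction $2\varepsilon\eta$. Their precisions differ by at least $\varepsilon\Pr(V>1/2)$. This is at least $\varepsilon/8$ by the Paley–Zygmund inequality, since $EV^2\le2$. Apply Proposition 2.5.

*Necessity of (11).* Suppose its left side is at least $2\beta>0$ along a subsequence. Then at least $\beta Q$ queries have $m_q(\lambda u_*)\ge\beta\eta$. We perturb only these.

Put $u=16\lambda u_*/\beta^2$, so that $u\to0$ and $u\ge16\eta/\beta$. For such a query, let $\nu_i$ be the restriction of $P_q$ to $\{U\le u,\delta=i\}$. Both masses $|\nu_i|$ are at least $\beta\eta$, and one is at least $8\eta/\beta$. With $\mu=P_q(\,\cdot\mid U>u)$, define
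$$P^{i,y}=P_q+y(\nu_i-|\nu_i|\mu).$$
Taking $y=-1$ removes label $i$ from the top region. The precision of $P^{0,-1}$ therefore exceeds that of $P^{1,-1}$ by at least
$$f(|\nu_1|/\eta)+f(|\nu_0|/\eta)-1\ge f(\beta)+f(8/\beta)-1\ge\beta/16 .$$
Here we used $f(\beta)\ge\beta/8$ and $1-f(x)\le EV^2/(4x)$.

Put $\varepsilon=\beta/64$, and let $\pi_0>0$ be a small constant. Independently for each perturbed query, let $y$ equal $0$, $-1$ or $(1-\varepsilon)/\varepsilon$, with probabilities $1-\pi_0$, $\pi_0(1-\varepsilon)$ and $\pi_0\varepsilon$. For large $Q$, all the $P^{i,y}$ are probability laws. The choices $i=0$ and $i=1$ give two priors whose means of $\theta$ differ by at least $\pi_0\beta^2/32$.

We have $Ey=0$ and $|Ey^j|\le\pi_0\varepsilon^{-j}$. The density of $\nu_i-|\nu_i|\mu$ has squared norm at most $2u$ in $L^2(P_q)$. For one query, the chi-squared divergence of either mixture from $P_q^{\otimes n}$ is thus at most
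$$\sum_{j\ge2}\binom nj(2u)^j(Ey^j)^2\le\pi_0^2(2nu/\varepsilon^2)^2=C_{\beta,\lambda}\,\pi_0^2/Q$$
for large $Q$. A small enough $\pi_0$ puts both full data laws within total variation $1/20$ of that of $P$. Proposition 2.5 applies once more. ∎

The theorem settles the following examples from Madigan *et al.* (2003). In each, all queries have the same fixed pair of score distributions and a fixed mixing proportion in $(0,1)$, and (1) holds.

1. *Tail-equivalent distributions*, including shifted exponentials and Pareto laws of equal index. Here $m(u)\asymp u$. Certification is possible exactly when $N=o(Kn\sqrt Q)$.

2. *Exponentials whose rates have ratio $\beta>1$.* Here $m(u)\asymp u^\beta$. The condition is $N=o\big(K\min\{(n\sqrt Q)^\beta,\ nQ\}\big)$.

3. *Unit-variance Gaussians whose means differ by $\mu>0$.* Here $m(u)\asymp u\exp\{-\mu\sqrt{2\log(1/u)}\}$. The condition is
$$N=o\left(Kn\min\left\{Q,\ \sqrt Q\,e^{\mu\sqrt{2\log(n\sqrt Q)}}\right\}\right).$$

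4. *Gaussian/exponential.* Here $m(u)=o(u^2)$. The condition is $N=o(KnQ)$.

## 5 Discussion

Two separate costs limit prediction from a sample. The first is the cost of checking the model. Single high scores reveal only its average error across queries, so a check needs pairs of high scores from the same query. The expected number of such pairs is of order $Q/t^2$.

The second is the cost of correcting the model. For a fixed $\gamma>0$, the data contain informative groups of about $\log Q/\log t$ documents, and these divide the effect of the model's error by that number. When one label dominates the tail, the check can be made at lower scores, and Theorem 4.2 says exactly how much is gained.

The results have several limitations. The constants are not optimized, and the intervals of Section 2.3 are meant to establish rates. The length guarantee in Theorem 2.1 requires the error bound for every query, although validity does not. For $K<C/r(\gamma)^2$ we determine the range of consistency but not the optimal rate. For a common sample we prove only an upper bound, and it requires a bound on overlap. Finally, as in Madigan *et al.* (2003), scores do not depend on the rest of the collection, which excludes query expansion and listwise reranking.
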